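# Beyond Boundaries: One Generic Prior Identifies Every Decoder of Bounded Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the population-level identifiability of generative models with a piecewise-affine (PWA) decoder and an unknown Gaussian mixture (GMM) prior. Wu (2026) identifies non-injective decoders under three conditions: one on the prior, one on the decoder's boundaries, and one coupling decoder and prior. We remove the last two. Almost every mixture on $\mathbb R^d$ with

$$K\ \ge\ 3(d+1)^3+4(d+1)\log_2^3(4m)$$

components identifies, up to an affine map, *all at once* the PWA decoders that are at most $m$-to-one. The competing model may have any PWA decoder and any mixture with at most $K$ components. We describe every competitor that fits and obtain a necessary and sufficient condition for identifying the latent law.

Dependence on $m$ is unavoidable. For $d\ge2$, no Gaussian mixture identifies all decoders, and spherical mixtures need $K\ge(1-o(1))\log m/\log\log m$.

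## 1 Introduction

An identifiability theorem is most useful when it asks little of the unknown decoder. In the model $X=f(Z)$ we see only the law of $X$, and we wish to recover $f$ and the law of $Z$ up to a change of latent coordinates. For PWA decoders and GMM priors, Kivva et al. [1] recover continuous injective decoders. Wu [2] allows discontinuous and non-injective ones, under atom distinctness (AD) for both models, and universal simple boundaries (USB) and mixture symmetry triviality (MST) for the true one.

Boundary conditions exclude most folded decoders. (USB) asks every branch to switch on or off alone somewhere in observation space. A continuous map switches two branches together at every fold. In one dimension, (USB) is therefore exponentially unlikely as the number of pieces grows (Remark 3.1).

A rich prior can take the place of both (USB) and (AD). Each component gives one unordered view of the affine rules that produce an observation. We show that polylogarithmically many generic views determine those rules, although the viewpoints are unknown. The prior is fixed *first*, so the decoder may be tailored to it and may create any collisions it can.

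**Table 1.** Hypotheses for recovering the decoder. Here $K'$ is the estimator's number of components.

| | True decoder | True prior | Coupling | Estimator |
|---|---|---|---|---|
| Kivva et al. [1] | continuous, injective | any GMM | none | same class |
| Wu [2] | (USB), equal dimensions | (MST) | (AD) | (AD) |
| Theorem 6 | at most $m$-to-one | generic, $K\gtrsim d^3+d\log^3m$ | none | $K'\le K$, implied by (AD) |

**Contributions.**

1. *Uniform map identifiability* (Theorem 6). *Takeaway:* a condition on the prior alone serves every decoder of a given multiplicity.
2. *An exact criterion for the latent law* (Theorem 8). *Takeaway:* the decoder, weights and cluster posteriors are identified even when the latent law is not.
3. *Impossibility without a multiplicity bound* (Theorem 9). *Takeaway:* for $d\ge2$, there is no prior for which (AD) can simply be deleted from Wu's theorem.

## 2 Related Work

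**PWA decoders with mixture priors.** Without structural assumptions, nonlinear latent models are not identifiable [3], and iVAE [4] responds with observed labels. The unlabelled PWA–GMM theory begins with [1], which recovers the prior under weak injectivity and the decoder under continuity and injectivity. Wu [2] is the closest work, and the strongest we know of for non-injective decoders. The reduction to identities between finite Gaussian mixtures (Lemma 1) comes from these two papers.

**Discrete tomography.** Matoušek, Přívětivý and Škovroň [5] show that $k$ generic projections determine every planar set of $2^{\Omega(k/\log k)}$ points. Higher-dimensional versions are studied in [6, 7]. From [5] we borrow the encoding of equal projections as coloured matchings and the passage to a well-connected subgraph. In that problem both point sets are viewed from the same directions, which corresponds to a known prior. Our estimator chooses its own means, and Lemma 3 and Proposition 5 address this difference.

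**Other borrowed ideas.** Lemma 3 applies $\mathbb Q$-linear maps to a sum-of-squares identity, in the spirit of Dehn's theorem on squared rectangles [8]. The counting in Theorem 9 follows Tamari's argument for the Ore condition in amenable group rings [9].

## 3 Setup and preparations

### 3.1 PWA maps and Gaussian mixture models

A *GMM* is a law $p=\sum_{k=1}^Kw_kN_k$ on $\mathbb R^d$ with positive weights and distinct nondegenerate components $N_k=\mathcal N(\mu_k,\Sigma_k)$.

A *PWA map* $f:\mathbb R^d\to\mathbb R^n$ consists of a finite partition of $\mathbb R^d$ into Borel sets $P_i$ of positive measure and distinct injective affine *rules* $f_i$, with $f=f_i$ on $P_i$. The setting of [2] is $n=d$ with polyhedral $P_i$. Maps are compared almost everywhere, and measure in observation space means $d$-dimensional Hausdorff measure.

The *active set* at $x$ is $\{f_i:x\in f_i(P_i)\}$. The *multiplicity* of $f$ is the essential supremum of its size. We call $f$ *weakly injective* if this size is one on a set of positive measure.

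### 3.2 Identifiability

Fix a truth $(f,p)$ and an estimator $(g,q)$, where $g$ has rules $g_j$ on domains $Q_j$ and $q=\sum_{l=1}^{K'}w'_lN'_l$ has means $\mu'_l$. We assume

$$f_\sharp p=g_\sharp q.\tag{1}$$

Both latent dimensions then equal the dimension of the observed support. Write $\mathrm{Aff}$ for the affine bijections of $\mathbb R^d$. The *map* is identified if $g=f\circ\alpha$ for some $\alpha\in\mathrm{Aff}$, and the *law* is identified if $\alpha_\sharp q=p$.

The main theorem of [2] gives both conclusions, with one $\alpha$, from these conditions.

- **(AD)**, for both models: the *atoms* $(f_i)_\sharp N_k$ are pairwise distinct.
- **(USB)**: $f$ is affine, or each rule is the only one to leave the active set across some boundary. The weaker **(SB)** asks this of one rule.
- **(MST)**: only the identity in $\mathrm{Aff}$ preserves $p$.

**Remark 3.1 ((USB) under continuity).** Let $f:\mathbb R\to\mathbb R$ be continuous, with $M$ pieces, distinct rules and independent fair slope signs. If both neighbours of a piece slope the other way, it switches together with a neighbour at each end of its image. Considering disjoint triples of pieces shows that (USB) has probability at most $(3/4)^{\lfloor M/3\rfloor}$. In this sign model, the (USB) part of Conjecture 1 in [2] fails.

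### 3.2 Chambers and the pushforward density

The ranges of the rules of $f$ and $g$ are finitely many $d$-dimensional flats. Discard the null set of points lying in two distinct flats. A *chamber* is a positive-measure level set of the pair $(F,G)$ of active sets of $f$ and $g$, not both empty. All its active rules have the same range. Identifying that flat with $\mathbb R^d$, we regard $F$ and $G$ as subsets of $\mathrm{Aff}$.

Write $F\nu=\sum_{A\in F}A_\sharp\nu$ for a measure $\nu$, and $GT=\{B\circ T:B\in G\}$ for a map $T$.

**Lemma 1 (Chamber identity; cf. [1, 2]).** *Equation (1) holds if and only if $Fp=Gq$ for every chamber. In that case $|F|=|G|$.*

Distinct Gaussians are linearly independent [10], so $Fp=Gq$ may be read as an identity of formal sums. An *$m$-system* for $(p,q)$ is a nonempty family of pairs $(F,G)$ of subsets of $\mathrm{Aff}$ with $1\le|F|=|G|\le m$ and $Fp=Gq$.

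**Remark 3.2 (The estimator-side hypothesis).** We assume $K'\le K$. This follows from (AD) for the estimator, because $Gq$ then has $|G|K'$ distinct terms and $Fp$ has at most $|F|K$. It also holds automatically when $f$ is weakly injective.

## 4 Theoretical results

Appendices A and B contain the complete proofs. Put $D=d+1$, $u_k=(\mu_k,1)$ and $u'_k=(\mu'_k,1)$. Affine maps act on these column vectors as $D\times D$ matrices.

**Proof strategy.** The weights first split each chamber identity into $K$ labelled identities. Field embeddings then give most components a link $T_k$ that is algebraically independent of their means. A graph argument finds a block of rules on which most links are exact. Finally, a descending chain of finite groups yields one link that is exact on every chamber.

### 4.1 Generic priors and consequences

**Condition (GP) (Generic prior).** The weights of $p$ are linearly independent over $\mathbb Q$. The numbers $\det\Sigma_k$ are distinct. The $Kd$ coordinates of the means are algebraically independent over $\mathbb Q$.

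(GP) holds almost everywhere, also within the diagonal and spherical families. For $K>d$ it implies (MST).

**Lemma 2 (Label recovery).** *Assume (GP) and $K'\le K$, and take an $m$-system for $(p,q)$. Then $K'=K$. After reindexing $q$, we have $w'_k=w_k$ and $FN_k=GN'_k$ for every $k$ and every pair of the system.*

In particular, each pair has bijections $\sigma_k:F\to G$ with

$$Au_k=\sigma_k(A)\,u'_k\qquad(A\in F).\tag{2}$$

Call $C\subseteq[K]$ *free over* a field $\mathbb K\subseteq\mathbb R$ if the coordinates of $(\mu_k)_{k\in C}$ are jointly algebraically independent over $\mathbb K$.

**Lemma 3 (Componentwise links).** *In the setting of Lemma 2, there are a field $\mathbb K\subseteq\mathbb R$, a set $C_0$ free over $\mathbb K$ with $|C_0|\ge K-3D^3$, and matrices $T_k\in\mathrm{GL}_D(\mathbb K)$ such that $u'_k=T_ku_k$ for $k\in C_0$.*

*Proof sketch.* Take the inner product of (2) with its image under a field embedding and sum over $A$. The unknown matching disappears. What remains is a linear relation between $u_k$ and $u'_k$ that involves the rules only through two $D\times D$ matrices. Use $D$ embeddings. ∎

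### 4.2 Map identifiability

Put $L=\ln(2m)$ and $\Lambda=8DL^2+11D$.

**Lemma 4 (A rigid block).** *Let $C$ be free over $\mathbb K$, with $|C|>\Lambda$, and let $T_k\in\mathrm{GL}_D(\mathbb K)$ for $k\in C$. Let $F,G\subset\mathrm{Aff}$ satisfy $1\le|F|=|G|\le m$. Suppose that for each $k\in C$ the multisets $\{Au_k\}_{A\in F}$ and $\{BT_ku_k\}_{B\in G}$ agree. Then there are nonempty $F_0\subseteq F$ and $G_0\subseteq G$ with $F_0=G_0T_k$ for all but at most $\Lambda$ labels $k\in C$.*

**Condition (MC) (Many components).** $K\ge3D^3+4D\log_2^3(4m)$.

**Proposition 5 (One global link).** *Assume (GP), (MC) and $K'\le K$. For every $m$-system for $(p,q)$ there is $T\in\mathrm{Aff}$ with $F=GT$ for all its pairs.*

*Proof sketch.* On a rigid block, the ratios $T_kT_l^{-1}$ generate a group of order at most $m$. While some rule is unmatched, another application of Lemma 4 at least halves this group. ∎

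**Theorem 6 (Uniform map identifiability).** *Let $p$ satisfy (GP) and (MC). Let $f$ be any PWA map of multiplicity at most $m$, $g$ any PWA map, and $q$ any GMM with at most $K$ components. If $f_\sharp p=g_\sharp q$, then*

$$g=f\circ\alpha\quad\text{for some }\alpha\in\mathrm{Aff}.$$

*Moreover $K'=K$, and after reindexing, $w'_k=w_k$ and $g_\sharp N'_k=f_\sharp N_k$ for every $k$.*

The last assertion identifies the posterior probability of each cluster given $x$. Neither the output dimension nor the number of branches enters (MC). A leaky ReLU network with $H$ hidden units has at most $2^H$ rules. So $O(d^3+dH^3)$ components suffice for all network weights that give injective rules.

The arithmetic in (GP) is only a device of the proof.

**Proposition 7 (The exceptional priors are algebraic).** *Fix $d,K,m$ satisfying (MC). Theorem 6 remains true with (GP) replaced by the nonvanishing of one nonzero polynomial on the parameter space of $p$. In particular it holds on an open dense set of priors.*

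### 4.3 Law identifiability

An *alias* of $N_k$ is a nondegenerate Gaussian $\tilde N\ne N_k$ with $f_\sharp\tilde N=f_\sharp N_k$.

**Condition (NA) (No alias).** No component of $p$ has an alias.

**Theorem 8 (All estimators, and the law).** *Assume (GP) and (MC), and let $f$ have multiplicity at most $m$.*

1. *The estimators with $K'\le K$ satisfying (1) are exactly those of the form*
$$g=f\circ\alpha,\qquad\alpha_\sharp q=\sum_kw_k\tilde N_k,$$
*where $\alpha\in\mathrm{Aff}$ and each $\tilde N_k$ is $N_k$ or an alias of it. Each component has at most $m-1$ aliases.*
2. *Under (NA), all of them have $\alpha_\sharp q=p$. If (NA) fails, one of them has a prior that is not an affine image of $p$.*
3. *(NA) holds if $f$ is weakly injective. It also holds if the truth satisfies (AD) and (SB).*

Thus (NA) is necessary and sufficient for the joint conclusion of [2]. Under (NA), the joint law of label, latent and observation is identified up to $\alpha$, and hence so is the latent posterior. The fold $f(z)=|z|$ illustrates the other case. The decoder is identified, but each component may be reflected separately.

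### 4.4 Priors with few components

**Theorem 9 (No prior identifies all decoders).** *Let $d\ge2$ and let $p$ be any GMM. There are polyhedral PWA maps $f,g:\mathbb R^d\to\mathbb R^d$, with $f$ weakly injective and satisfying (USB), such that*

$$f_\sharp N_k=g_\sharp N_k\ \text{ for all }k,\qquad g\ne f\circ\alpha\ \text{ for all }\alpha\in\mathrm{Aff}.$$

*If the means are distinct and each $\Sigma_k$ is a multiple of the identity, the multiplicities can be taken to be at most $(K+1)!/2+1$.*

Identification fails here even with a known prior and observed labels. Spherical mixtures can satisfy (GP), so for $d\ge2$ the bound in (MC) cannot be lowered below $(1-o(1))\log m/\log\log m$.

If (AD) is kept, the boundary condition can be weakened for every $K$.

**Proposition 10 (Distinct images suffice).** *Assume (1), (AD) for both models and (MST). If no two of the images $f_i(P_i)$ agree up to a null set, then $g=f\circ\alpha$ and $\alpha_\sharp q=p$ for some $\alpha\in\mathrm{Aff}$.*

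Branches with equal images always switch together, so (USB) implies this hypothesis. Proposition 10 therefore contains the main theorem of [2].

## 5 Conclusion and prospects

A generic prior with polylogarithmically many components identifies every PWA decoder of a given multiplicity. Apart from the affine map, the only remaining ambiguity is a finite choice of alias for each component.

**Necessity and prospects.** For fixed $d\ge2$, the number of components needed under (GP) lies between the orders $\log m/\log\log m$ and $\log^3m$. We do not know the true order, or whether the term $d^3$ is needed.

**Limitations.** The results concern exact equality of laws and give no estimation rate. Branch rules must be injective. We leave open whether Theorem 6 identifies the decoder against estimators with more than $K$ components when $f$ is not weakly injective.

## Appendix A. Proofs of main results

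### Lemma 1 (Chamber identity)

Both observed laws are carried by the chambers. On a chamber they are the restrictions of $Fp$ and $Gq$. These have real-analytic densities, so agreement on a set of positive measure is equivalent to agreement everywhere. Their total masses are $|F|$ and $|G|$. ∎

### Lemma 2 (Label recovery)

Work in the ring of finite real combinations of formal monomials $Y^b$, $b\in\mathbb R$. It is an integral domain, as leading terms show. Define $\chi(\mathcal N(\mu,\Sigma))=Y^{\ln\det\Sigma}$ and $\chi(A)=Y^{2\ln|\det A|}$, and extend linearly. For any one pair of the system,

$$\chi(F)\chi(p)=\chi(G)\chi(q),$$

where $\chi(F)$ and $\chi(G)$ are nonzero and have integer coefficients.

Put $\delta_k=\ln\det\Sigma_k$. By (GP) there are $\mathbb Q$-linear maps $\phi_k:\mathbb R\to\mathbb Q$ with $\phi_k(w_l)=\mathbf 1_{k=l}$. Applying $\phi_k$ to coefficients gives

$$\chi(F)Y^{\delta_k}=\chi(G)\,q_k,\qquad q_k:=\phi_k(\chi(q)).$$

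By cancellation, $a=q_kY^{-\delta_k}$ is nonzero and independent of $k$, and $\chi(q)=a\chi(p)$.

The support of $\chi(q)$ contains that of each $q_k$, so it contains $\operatorname{supp}a+\{\delta_1,\dots,\delta_K\}$. This sumset of reals has at least $|\operatorname{supp}a|+K-1$ elements. Since $K'\le K$, the element $a$ has one term and $K'=K$. The coefficient of that term is $1$, because both sets of weights sum to $1$.

We may therefore reindex so that $w'_k=w_k$. For any pair of the system, applying $\phi_k$ to the coefficients of $Fp=Gq$ now gives $FN_k=GN'_k$. ∎

### Lemma 3 (Componentwise links)

We use the following fact twice. Suppose tuples $x_1,\dots,x_K$ are jointly algebraically independent over a field, and $s$ numbers are adjoined to that field. Then, after discarding at most $s$ tuples, the rest are jointly algebraically independent over the larger field. Indeed, the transcendence degree drops by at most $s$, so a transcendence basis chosen among the coordinates omits at most $s$ of them.

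**Step 1: Nearby conjugates.** Fix one pair $(F,G)$. Let $\mathbb E\subset\mathbb R$ be generated by the entries of its matrices and all the $\mu_k,\mu'_k$. Choose a transcendence basis $\mathbf t$ of $\mathbb E/\mathbb Q$ containing the coordinates of the $\mu_k$, and write $\mathbb E=\mathbb Q(\mathbf t)(\theta)$.

The number $\theta$ is a simple root of its minimal polynomial over $\mathbb Q(\mathbf t)$. By the implicit function theorem it extends to a continuous real root $\theta(\mathbf t')$ for $\mathbf t'$ near $\mathbf t$. Each such algebraically independent $\mathbf t'$ defines a field embedding $\mathbb E\to\mathbb R$ by $\mathbf t\mapsto\mathbf t'$ and $\theta\mapsto\theta(\mathbf t')$. As $\mathbf t'\to\mathbf t$, the image of any fixed element tends to that element.

Choose $\mathbf t^{(1)},\dots,\mathbf t^{(D)}$ near $\mathbf t$ so that all $D+1$ tuples are jointly algebraically independent. Almost every choice works. Let $\iota_1,\dots,\iota_D$ be the resulting embeddings, and set

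$$M_j=\sum_{A\in F}\iota_j(A)^\top A,\qquad M'_j=\sum_{B\in G}\iota_j(B)^\top B.$$

The matrix $\sum_AA^\top A$ is positive definite. So every $M_j$ is invertible if the tuples are close enough to $\mathbf t$.

**Step 2: Linear relations.** Take the inner product of (2) with its image under $\iota_j$ and sum over $A$. Since $\sigma_k$ is a bijection,

$$\iota_j(u_k)^\top M_j\,u_k=\iota_j(u'_k)^\top M'_j\,u'_k.$$

Thus $H_ku_k=H'_ku'_k$, where $H_k$ and $H'_k$ have $j$-th rows $\iota_j(u_k)^\top M_j$ and $\iota_j(u'_k)^\top M'_j$.

**Step 3: Most $H_k$ are invertible.** Consider the determinant with rows $(x_j,1)^\top M_j$ as a polynomial in $x_1,\dots,x_D\in\mathbb R^d$. It is nonzero by multilinearity, since each row ranges over a spanning set.

The tuples $(\iota_1\mu_k,\dots,\iota_D\mu_k)$, $k\in[K]$, are jointly algebraically independent over $\mathbb Q$. Adjoin the $D^3$ entries of the $M_j$. The fact above shows that $\det H_k\ne0$ for all but at most $D^3$ labels.

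**Step 4: The field.** Let $\mathbb K_0$ be generated by $\iota_1\mathbb E,\dots,\iota_D\mathbb E$. It is algebraic over $\mathbb Q(\mathbf t^{(1)},\dots,\mathbf t^{(D)})$, so $[K]$ is free over it. Obtain $\mathbb K$ by adjoining the $2D^3$ entries of the $M_j$ and $M'_j$. Discarding at most $2D^3$ further labels leaves a set $C_0$ free over $\mathbb K$.

For $k\in C_0$ we have $u_k=H_k^{-1}H'_ku'_k$, and this matrix has entries in $\mathbb K$. If it were singular, a nonzero row vector over $\mathbb K$ would annihilate $u_k=(\mu_k,1)$, contradicting freeness. Let $T_k$ be its inverse. ∎

### Lemma 4 (A rigid block)

Choose bijections $\sigma_k:F\to G$ with $Au_k=\sigma_k(A)T_ku_k$. On the vertex set $F\sqcup G$, join $A$ to $\sigma_k(A)$ by an edge of colour $k$. Put $\lambda=8DL$.

**Step 1: A well-connected set.** For a vertex set $S$, let $b(S)$ count the colours having an edge that leaves $S$. Choose a nonempty $W$ minimising $b(W)+\lambda\ln|W|$. Comparison with the full vertex set gives $b(W)\le\lambda L$.

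Let $C_W$ be the set of colours that do not leave $W$. It is nonempty, and each of its colours matches $F_0=F\cap W$ perfectly with $G_0=G\cap W$. In particular both sets are nonempty. By minimality, every nonempty $S\subseteq W$ is left by at least

$$b(S)-b(W)\ \ge\ \lambda\ln(|W|/|S|)\tag{3}$$

colours of $C_W$. From now on we use only the vertices $W$ and the colours $C_W$.

Let $I_\tau\subseteq C_W$ contain each colour independently with probability $\tau$. For a set function $h$, put $\bar h(\tau)=\mathsf E\,h(I_\tau)$ and $\Delta_kh(I)=h(I\setminus\{k\})-h(I\cup\{k\})$. Differentiating in each inclusion probability gives the Margulis–Russo formula

$$-\bar h'(\tau)=\mathsf E\sum_k\Delta_kh(I_\tau).\tag{4}$$

**Step 2: Connected components.** Let $r(I)$ count the components of the graph on $W$ with colours in $I$. Adding a colour that leaves $c$ components lowers $r$ by at least $c/2$. By (3) and concavity of the logarithm,

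$$\sum_k\Delta_kr(I)\ \ge\ \frac\lambda2\sum_{\text{components }S}\ln\frac{|W|}{|S|}\ \ge\ \frac\lambda2\,r(I)\ln r(I).$$

Formula (4) and Jensen's inequality give $-\bar r'\ge\frac\lambda2\bar r\ln\bar r$. Since $\bar r(0)\le2m$,

$$\ln\bar r(s)\le Le^{-\lambda s/2}\qquad(0\le s\le1).\tag{5}$$

**Step 3: Solution spaces.** Let $\xi$ assign a real row vector of length $D$ to each vertex of $W$. Let $E_k\xi$ be the matrix with rows $\xi_A-\xi_{\sigma_k(A)}T_k$, for $A\in F_0$. Define

$$V(I)=\{\xi:(E_k\xi)u_k=0\text{ for all }k\in I\},\quad v(I)=\dim V(I),\quad\rho_k(I)=\operatorname{rank}\bigl(E_k|_{V(I)}\bigr).$$

We claim that

$$\rho_k(I)\le D\,\Delta_kv(I).\tag{6}$$

The space $V(I\setminus\{k\})$ has a basis over $\mathbb K'=\mathbb K(\mu_l:l\in C\setminus\{k\})$. In this basis, the minors of the map $\xi\mapsto(E_k\xi)u$ are homogeneous polynomials in $u$ over $\mathbb K'$. By freeness, such a polynomial vanishes at $u_k$ only if it is zero.

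The rank of this map is therefore largest at $u=u_k$, where it equals $\Delta_kv(I)$. Taking the $D$ coordinate vectors for $u$ gives $\rho_k(I\setminus\{k\})\le D\Delta_kv(I)$. As $V(I)\subseteq V(I\setminus\{k\})$, this proves (6).

Next, suppose $E_k\xi=0$ for all $k$ in a set $J$. Since the $T_k$ are invertible, $\xi$ is determined by one row in each component of the graph with colours $J$. Hence

$$v(I)\le D\,r(J)+\sum_{k\in J}\rho_k(I).$$

Take $I=I_\tau$, and let $J$ be an independent copy of $I_s$. Then (4) and (6) yield

$$\bar v(\tau)\le D\,\bar r(s)-sD\,\bar v'(\tau)\qquad(0\le s,\tau\le1).\tag{7}$$

**Step 4: We have $\bar v(1/2)<2eD$.** Suppose not. The function $y(\tau)=\ln(\bar v(\tau)/(2D))$ is nonincreasing, and $\bar v\le2mD$. So $1\le y<L$ on $[0,1/2]$.

In (7) choose $s=(2/\lambda)\ln(L/y(\tau))$, which lies in $(0,1]$. By (5), $D\bar r(s)\le De^{y}=\bar v/2$. Thus $-sy'\ge1/(2D)$, that is,

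$$-y'\ln(L/y)\ \ge\ \frac{\lambda}{4D}=2L.$$

Integrating over $[0,1/2]$ gives the contradiction

$$L\le\int_{y(1/2)}^{y(0)}\ln\frac Ly\,dy<\int_0^L\ln\frac Ly\,dy=L.$$

**Step 5: Few colours are inexact.** Call $k\in C_W$ *inexact* if $A\ne\sigma_k(A)T_k$ for some $A\in F_0$, and let $\mathcal I$ be the set of these colours.

Assigning to each vertex the $j$-th row of its own matrix gives an element of every $V(I)$. If $k$ is inexact, $E_k$ is nonzero on one of these $D$ elements. By (6) and integrality, $\Delta_kv(I)\ge1$ for every $I$.

Adding inexact colours one at a time shows that $v(I)\ge|\mathcal I\setminus I|$. Hence $|\mathcal I|\le2\bar v(1/2)<11D$. Every other colour of $C_W$ satisfies $F_0=G_0T_k$. We have excluded at most $\lambda L+11D=\Lambda$ labels. ∎

### Proposition 5 (One global link)

Take $\mathbb K$, $C_0$ and the $T_k$ from Lemma 3. By (2), every pair of the system satisfies the multiset identities of Lemma 4 for all $k\in C_0$.

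Put $\ell=\log_2(4m)\ge2$. Then $\Lambda<4D(\ell-1)^2+11D<4D\ell^2$, so (MC) gives $|C_0|>\ell\Lambda$. We can therefore apply Lemma 4 up to $\lfloor\ell\rfloor$ times in succession, discarding at most $\Lambda$ labels each time and keeping a nonempty set.

For nonempty $C\subseteq C_0$, let $\Gamma(C)$ be the group generated by the $T_kT_l^{-1}$ with $k,l\in C$. A first application, to any pair, gives a set $C$ and a nonempty $G_0$ with $G_0T_k=G_0T_l$ for all $k,l\in C$. So $\Gamma(C)$ acts freely on $G_0$ by right multiplication, and $|\Gamma(C)|\le m$.

Suppose some pair $(F,G)$ has $F\ne GT_k$ for some $k\in C$. Call subsets $F'\subseteq F$ and $G'\subseteq G$ *$C$-matched* if $F'=G'T_l$ for all $l\in C$. Unions of $C$-matched pairs are $C$-matched, so there is a largest one, $(F^*,G^*)$, possibly empty.

The sets $F\setminus F^*$ and $G\setminus G^*$ have the same positive size. By subtraction, they satisfy the multiset identities for all labels in $C$. Lemma 4 gives $C'\subseteq C$ with $|C'|\ge|C|-\Lambda$, and a nonempty $C'$-matched pair $(F',G')$ inside them.

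The set $G'$ is invariant under $\Gamma(C')$. If $\Gamma(C')=\Gamma(C)$, then for $k\in C$ and $l\in C'$,

$$G'T_k=G'(T_kT_l^{-1})T_l=G'T_l=F'.$$

This contradicts the maximality of $(F^*,G^*)$. Hence $\Gamma(C')$ is a proper subgroup, and $|\Gamma(C')|\le|\Gamma(C)|/2$.

Replace $C$ by $C'$ and repeat. The remaining $\lfloor\ell\rfloor-1=\lfloor\log_2m\rfloor+1$ applications would make the group's order less than one, so the process stops earlier. When it stops, $F=GT_k$ for every pair and every $k\in C$. Any such $T_k$ has the form $B^{-1}A$, so it lies in $\mathrm{Aff}$. ∎

### Theorem 6 (Uniform map identifiability)

By Lemma 1 the chambers form an $m$-system. Lemma 2 gives $K'=K$, $w'_k=w_k$ and $FN_k=GN'_k$ on each chamber. Hence $f_\sharp N_k=g_\sharp N'_k$, again by Lemma 1.

Let $T$ be given by Proposition 5. For almost every $z\in P_i$, the point $x=f_i(z)$ lies in a chamber. There $f_i=g_j\circ T$ for some $g_j$ active at $x$. So $g_j(Tz)=x\in g_j(Q_j)$, and injectivity of $g_j$ gives $Tz\in Q_j$. Therefore $g(Tz)=f(z)$ almost everywhere. Take $\alpha=T^{-1}$. ∎

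### Proposition 7 (The exceptional priors are algebraic)

Call $p$ *bad* if two of its weights coincide. Also call it bad if the conclusion of Lemma 2 or Proposition 5 fails for some $q$ with $K'\le K$ and some $m$-system of at most $m+1$ pairs.

This condition involves boundedly many real variables, and equality of finite formal sums of Gaussians is semialgebraic. By the Tarski–Seidenberg theorem, the bad set is semialgebraic. It contains no prior satisfying (GP), so it is null. A null semialgebraic set lies in the zero set of a nonzero polynomial.

Let $p$ not be bad, and consider all chambers of a given truth and estimator. The weights are distinct, so each chamber gives the same reindexing in Lemma 2. One chamber leaves at most $m$ candidates for $T$. If each candidate failed on some chamber, we would obtain a system of at most $m+1$ pairs with no common $T$. So one candidate works everywhere, and the proof of Theorem 6 applies. ∎

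### Theorem 8 (All estimators, and the law)

**Part 1.** Every listed model satisfies (1). Conversely, Theorem 6 gives $g=f\circ\alpha$ and $f_\sharp(\alpha_\sharp N'_k)=f_\sharp N_k$.

If $f_\sharp\tilde N=f_\sharp N_k$, Lemma 1 gives

$$F\tilde N=FN_k\tag{8}$$

for every active set $F$ occurring on a set of positive measure. Fix a nonempty such $F$ and $A\in F$. Then $A_\sharp\tilde N$ is one of the at most $m$ terms on the right. So there are at most $m$ choices of $\tilde N$, including $N_k$.

**Part 2.** The first assertion follows from Part 1. Suppose, say, that $N_1$ has an alias $\tilde N$. Take $g=f$ and $q=w_1\tilde N+\sum_{k>1}w_kN_k$.

If $\beta_\sharp q=p$ with $\beta\in\mathrm{Aff}$, then $q$ has $K$ distinct components and $\beta$ matches components of equal weight. Thus $\beta$ fixes $\mu_2,\dots,\mu_K$, which affinely span $\mathbb R^d$. So $\beta$ is the identity and $\tilde N=N_1$, a contradiction.

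**Part 3.** Under weak injectivity, (8) with $|F|=1$ gives $\tilde N=N_k$. This also covers affine $f$. Otherwise (SB) provides active sets with $F_1\setminus F_2=\{A\}$. Put $R=F_2\setminus F_1$. Subtracting the two instances of (8) gives

$$A_\sharp N_k+R\tilde N=A_\sharp\tilde N+RN_k.$$

By (AD), $A_\sharp N_k$ is not a term of $RN_k$. It therefore equals $A_\sharp\tilde N$, and $\tilde N=N_k$. ∎

## Appendix B. Proofs for priors with few components

### Theorem 9 (No prior identifies all decoders)

**Step 1: A relation among affine images.** We find disjoint nonempty finite sets $S^+,S^-\subset\mathrm{Aff}$ with

$$S^+N_k=S^-N_k\quad\text{for all }k.\tag{9}$$

Let $\mathcal B$ be the group of affine maps whose linear part is lower triangular with positive diagonal. By the Cholesky decomposition it acts freely and transitively on nondegenerate Gaussians. It is solvable, hence amenable as a discrete group. So Følner's criterion [11] applies: for every finite $\Theta\subset\mathcal B$ there is a finite nonempty $\Phi\subset\mathcal B$ with $|\Phi\Theta|\le2|\Phi|$.

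Choose $J$ with $2^J>(J+1)^{2K}$, and distinct rotations $R_1,\dots,R_J$. This uses $d\ge2$. Write $(R_j)_\sharp N_k=(b_{jk})_\sharp\mathcal N(0,I)$ with $b_{jk}\in\mathcal B$, and take $\Phi$ for $\Theta=\{b_{jk}\}$. The $J|\Phi|$ maps $\varphi R_j$, with $\varphi\in\Phi$, are distinct because $\mathcal B$ contains no nontrivial rotation.

For a subset $S$ of these maps, $SN_k$ is a combination of a fixed list of at most $2|\Phi|$ Gaussians. Since the action is free, its coefficients lie in $\{0,\dots,J\}$. So the tuple $(SN_k)_k$ takes at most $(J+1)^{2K|\Phi|}<2^{J|\Phi|}$ values, and two distinct subsets give the same tuple. They have equal size, by total mass. Removing their intersection gives (9).

**Step 2: A smaller relation for spherical components.** Choose an orthogonal splitting $\mathbb R^d=\mathbb C\oplus\mathbb R^{d-2}$ in which the complex coordinates $c_k$ of the means are distinct. For unit complex numbers $\zeta_0,\dots,\zeta_K$ and a permutation $\pi$ of $\{0,\dots,K\}$, define the isometry

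$$A_\pi(z,z')=\Bigl(\zeta_{\pi(0)}z+\sum_{k=1}^K\zeta_{\pi(k)}c_k,\ z'\Bigr).$$

Two distinct permutations give different linear forms in $\zeta$, either as the slope or as the translation. So the $A_\pi$ are distinct for almost every $\zeta$.

Exchanging $\pi(0)$ and $\pi(k)$ leaves $A_\pi\mu_k$ unchanged, and hence also $(A_\pi)_\sharp N_k$. The even and odd permutations therefore give (9) with $|S^\pm|=(K+1)!/2$.

**Step 3: The decoders.** Choose vectors $v_+\ne v_-$ so that the identity and all maps $A+v_+$ and $A+v_-$, for $A\in S^+\cup S^-$, are distinct. Choose a small cube $U$ around a generic point, so that the sets $A^{-1}U$ are pairwise disjoint and $U+v_+$ is disjoint from $U+v_-$. For $A\in S^\pm$, set

$$f=A+v_\pm,\qquad g=A+v_\mp\qquad\text{on }A^{-1}U.$$

For each $A\in S^\pm$, choose a further small closed cube $U_A$ on which both maps equal $A+v_\pm$. Centre these cubes successively at distant points not fixed by the rule. The cubes and their images can then be made pairwise disjoint, and disjoint from all earlier domains and images. Let both maps be the identity elsewhere.

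The signed measure $f_\sharp N_k-g_\sharp N_k$ is a difference of two translates of $(S^+N_k-S^-N_k)|_U$, so it vanishes. Both multiplicities are at most $|S^+|+1$, and distant points have one preimage.

Only the rule $A+v_\pm$ switches across the boundary of $f(U_A)$. Only the identity switches across the boundary of $U_A$, viewed in observation space. So $f$ satisfies (USB).

Both maps are the identity outside a bounded set, so $g=f\circ\alpha$ would force $\alpha=\mathrm{Id}$. But $f\ne g$ on $A^{-1}U$. ∎

### Proposition 10 (Distinct images suffice)

By Lemma 1, each estimator atom $(g_j)_\sharp N'_l$ equals a true atom $(f_i)_\sharp N_k$. By (AD) on both sides, comparing its coefficients on all chambers gives

$$w'_l\,\mathbf 1_{g_j(Q_j)}=w_k\,\mathbf 1_{f_i(P_i)}\quad\text{almost everywhere.}$$

The true images are distinct, so $i$ depends only on $j$. The matched weights are equal and sum to one, so $(g_j)_\sharp q=(f_i)_\sharp p$.

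Thus $f_i^{-1}\circ g_j\in\mathrm{Aff}$ carries $q$ to $p$. By (MST) there is only one such map, which we call $\alpha$. Equality of the images gives $\alpha(Q_j)=P_i$ up to a null set. Hence $g=f\circ\alpha$ almost everywhere on every $Q_j$. ∎
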